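# Hessian Ripple and the Failure of Averaging in Extremum Seeking for Euler–Bernoulli Beam PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies extremum seeking (ES) for a locally quadratic scalar map driven by the sliding end of an undamped Euler–Bernoulli (EB) beam. The control law adds a period-averaged gradient estimate to an unfiltered backstepping state feedback. The gain of this feedback is scheduled, wholly or in part, by the usual demodulated Hessian estimate. We ask whether the ripple of that estimate averages out at high dither frequency, and we find an explicit threshold for the ripple. Below it, the loop is locally exponentially stable at every frequency $\omega\ge1$, provided the damping and adaptation gains are small. Above it, the loop is unstable at arbitrarily large frequencies for all values of these gains. With full scheduling, the stable side is

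$$\left|\frac{y^*}{|H|a^2}-\frac14\right|<\frac1{\sqrt{24}},$$

where $y^*$ is the optimal value, $H$ the Hessian and $a$ the dither amplitude. The constant comes from Fermat's theorem on four squares in arithmetic progression and three companion results. Moreover, for fixed gains, nonzero scheduling and $y^*\neq0$, every sufficiently small amplitude makes the loop unstable at *all* sufficiently large frequencies, even when the averaged loop is exponentially stable. Stability of the beam is measured in the $H^1\times H^{-1}$ norm.

## I. Introduction

The EB equation is the basic model for slender flexible structures. When one end slides and the other is actuated in position and moment, it can be written as a Schrödinger equation, and backstepping then assigns any decay rate [3]. The construction was extended to ODE–Schrödinger cascades in [4].

Extremum seeking optimizes an unknown map by probing it with a sinusoid [5]. For maps preceded by delays or PDEs, the compensator contains the unknown Hessian, which is replaced by a demodulated estimate [6]–[8]. This estimate has the correct mean but oscillates strongly. The analysis usually removes the oscillation by averaging [9], and concludes that any sufficiently large dither frequency works.

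Biazetto, de Andrade, Oliveira and Krstic [1] brought this program to the beam. In their laws, the Hessian multiplies backstepping terms that provide the damping, and the whole input is low-pass filtered. In the later design [2], the damping term is applied directly, with neither Hessian nor filter. Local exponential convergence is proved there for all large frequencies. Neither paper examines what the oscillating estimate does to the beam when it multiplies the damping term.

In this paper, we answer that question for a family of laws in which a fraction of the damping gain is scheduled by the estimate. A beam has arbitrarily fast modes, so no dither is fast relative to all of them. Since its natural frequencies are proportional to the odd squares, the modes coupled by the ripple correspond to squares in an arithmetic progression. This gives a sharp threshold (Theorems 1 and 2(a)). In addition, at every large frequency some group of consecutive modes is in resonance with the ripple. For small dither amplitudes and a nonzero optimal value, this group is unstable (Theorem 2(b)). The law studied here is not literally that of [1] or [2]. Our results are consistent with [2], and show what is gained there by keeping the estimate out of the damping term.

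Related phenomena are known for other models. Sign-changing damping of a string is studied in [10], and high-frequency obstructions to homogenization in [11]. Resonant clusters for time-dependent Schrödinger operators are used in [12], and the resonance of consecutive levels goes back to [13]. We take the arithmetic facts from [14], and adapt the passage from quasimodes to resonances of [15]. To our knowledge, neither the threshold nor the instability at all large frequencies has appeared before.

Section II states the problem. Section III gives the control law and its modal form. Section IV contains the stability and instability results, Section V an example, and Section VI the conclusions.

## II. Problem Formulation

### A. Euler–Bernoulli Beam Model

For $x\in[0,1]$ and $t\ge0$, the displacement satisfies

$$u_{tt}+u_{xxxx}=0,\qquad u_x(t,0)=u_{xxx}(t,0)=0,\qquad u(t,1)=\theta_1(t),\qquad u_{xx}(t,1)=\theta_2(t).\tag{1}$$

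Put $\mu_n=(n+\frac12)\pi$ for $n\ge0$. The natural frequencies are

$$\lambda_n=\mu_n^2=\tfrac{\pi^2}{4}(2n+1)^2,\qquad \lambda_n-\lambda_m=\pi^2(n-m)(n+m+1)\in2\pi^2\mathbb Z.\tag{2}$$

Hence the functions $e^{i\lambda_nt}$ are orthogonal on every interval of length $P=1/\pi$.

### B. Control Problem

The controller has access to the beam state and to $y=Q(\Theta)$, where $\Theta(t)=u(t,0)$. Let $a>0$ be the dither amplitude.

**Assumption 1.** On an open interval containing $[\Theta^*-a,\Theta^*+a]$,

$$Q(\Theta)=y^*+\tfrac H2(\Theta-\Theta^*)^2,$$

with $y^*$, $\Theta^*$ and $H<0$ unknown.

The objective is to stabilize a motion in which $\Theta=\Theta^*+a\sin\omega t$.

## III. Extremum Seeking Boundary Control Design

### A. Probing and Demodulation Signals

We use the probing trajectory of [1],

$$R(t,x)=\tfrac a2\left[\cosh(\sqrt\omega x)+\cos(\sqrt\omega x)\right]\sin\omega t .$$

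It solves the PDE and the conditions at $x=0$, and $R(t,0)=a\sin\omega t$. We call $u=\Theta^*+R$ the *probing motion*. With $\Pi=2\pi/\omega$ and $\nu=2\omega$, the estimates are

$$\hat H(t)=-\frac8{a^2}\cos(\nu t)\,y(t),\qquad G(t)=\frac1\Pi\int_{t-\Pi}^t\frac2a\sin(\omega s)\,y(s)\,ds .$$

The moving average in $G$ makes the probing motion an exact closed-loop solution. Writing $\vartheta=\Theta-\Theta^*-a\sin\omega t$, we obtain

$$\hat H=H\left[1+\Big(\frac{8y^*}{|H|a^2}-2\Big)\cos\nu t+\cos2\nu t\right]+O(\vartheta),\qquad G=H\mathcal A\vartheta+O(\vartheta^2),\tag{3}$$

where

$$\mathcal A\vartheta(t)=\frac1\Pi\int_{t-\Pi}^t(1-\cos\nu s)\,\vartheta(s)\,ds .$$

The remainders in (3) are polynomial in $\vartheta$ and its history.

### B. Error Dynamics and Control Law

Define $\alpha=u-R-\Theta^*$, $\hat\theta_1=\theta_1-R(\cdot,1)$, $\hat\theta_2=\theta_2-R_{xx}(\cdot,1)$ and $\tilde\theta=\hat\theta_1-\Theta^*$. As in [3], the measurable variable $v=\alpha_t-i\alpha_{xx}$ satisfies

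$$v_t=-iv_{xx},\qquad v_x(t,0)=0,\qquad v(t,1)=U:=\dot{\hat\theta}_1-i\hat\theta_2 .$$

For $c>0$, let $\kappa$ be the backstepping kernel of [1], [3], defined by

$$\kappa_{xx}-\kappa_{\xi\xi}=ic\kappa,\qquad \kappa_\xi(x,0)=0,\qquad \kappa(x,x)=-icx/2 .$$

We consider the law

$$U=KG+\Big(1-\chi+\chi\frac{\hat H}{H_0}\Big)\int_0^1\kappa(1,\xi)\,v(t,\xi)\,d\xi .\tag{4}$$

Here $K>0$, the constant $H_0<0$ is a nominal Hessian, and $\chi\in[0,1]$ is the scheduling weight. For $\chi=1$, the Hessian estimate multiplies the whole damping term. For $\chi=0$, that term is applied directly, as in [2].

Put $h=1-\chi+\chi H/H_0>0$ and

$$b=ch,\qquad k=K|H|,\qquad \varepsilon=\frac{\chi H}{hH_0}\in[0,1],\qquad r=\varepsilon\Big(\frac{8y^*}{|H|a^2}-2\Big).\tag{5}$$

By (3), on the probing motion the factor in parentheses in (4) equals $h\,g(\nu t)$, where

$$g(\phi)=1+r\cos\phi+\varepsilon\cos2\phi .$$

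We call $r$ the *ripple*. It does not depend on $c$, $K$ or $\omega$.

### C. Modal Form

Let $z_n=i(-1)^n\mu_n^{-1}\int_0^1v\cos(\mu_nx)\,dx$. Integration by parts gives

$$\dot z_n=i\lambda_nz_n+U,\qquad \dot{\tilde\theta}=\operatorname{Re}U,\qquad \vartheta=\tilde\theta-2\sum_n\frac{(-1)^n}{\mu_n}\operatorname{Re}z_n .\tag{6}$$

The $\ell^2$ norm of $z$ satisfies

$$2\|z\|^2=\int_0^1\Big[\alpha_x^2+\Big(\int_0^x\alpha_t\,d\xi\Big)^2\Big]dx .$$

Thus $|\vartheta|+\|z\|$ is an $H^1\times H^{-1}$ norm of $(\alpha,\alpha_t)$, and it controls $\sup_x|\alpha|$.

The kernel equations show that $\cos\mu x-\int_0^x\kappa(x,\xi)\cos\mu\xi\,d\xi$ solves $w''=(ic-\mu^2)w$ with $w(0)=1$ and $w'(0)=0$. It therefore equals $\cos(x\sqrt{\mu^2-ic})$. Taking $x=1$ and $\mu=\mu_n$ yields

$$\int_0^1\kappa(1,\xi)v\,d\xi=-cY,\qquad Y=\sum_n\rho_nz_n,\qquad \rho_n=\frac{2\mu_n}{ic}\sin\frac{ic}{\mu_n+\sqrt{\lambda_n-ic}} .$$

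In particular, for $c$ in any bounded range,

$$|\rho_n-1|\le Cc/\lambda_n .\tag{7}$$

The closed-loop state is $(z(t),\vartheta(t+\cdot))\in\mathcal X=\ell^2\times C[-\Pi,0]$, and the probing motion is its origin. Solutions are understood as solutions of (4) and (6) with $U\in L^2_{\rm loc}$. The linearization at the origin is (6) with

$$U=-k\,\mathcal A\vartheta-b\,g(\nu t)\,Y .\tag{8}$$

**Lemma 1.** *Fix $\tau>0$.*

*(a) For $U\in L^2(0,\tau)$, the series $\sum z_n$ and $Y$ converge in $L^2(0,\tau)$, and*

$$\sup_t\|z(t)\|+\Big\|\sum z_n\Big\|_{L^2}+\|Y\|_{L^2}\le C_\tau\big(\|z(0)\|+\|U\|_{L^2}\big).$$

*(b) Every small initial state in $\mathcal X$ generates a unique closed-loop solution on $[0,\tau]$. It depends smoothly on that state, and its derivative at the origin is given by (6), (8).*

*Proof.* Bessel's inequality bounds $z$, and orthogonality bounds the free parts of the two series. Their forced parts have transfer functions $\sum(s-i\lambda_n)^{-1}$ and $\sum\rho_n(s-i\lambda_n)^{-1}$. If $n(s)$ minimizes $|\operatorname{Im}s-\lambda_n|$, then (2) gives

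$$|\operatorname{Im}s-\lambda_n|\ge\tfrac{\pi^2}2\,|n-n(s)|\,(n+n(s)+1).\tag{9}$$

Hence $\sum|s-i\lambda_n|^{-1}$ is bounded on each half-plane $\operatorname{Re}s\ge\sigma>0$, and the bound tends to zero as $\sigma\to\infty$. Plancherel's theorem with the weight $e^{-\sigma t}$ proves (a). It also shows that the weighted $L^2$ gain from $U$ to $Y$ tends to zero as $\sigma\to\infty$.

The forced part of $\vartheta$ is the real part of the convolution of $U$ with the locally square integrable function $1-2\sum(-1)^n\mu_n^{-1}e^{i\lambda_nt}$. So the gain from the weighted $L^2$ norm of $U$ to the weighted supremum norm of $\vartheta$ also tends to zero.

Now (4) is a polynomial equation for $U\in L^2(0,\tau)$, whose linear part is invertible by a Neumann series in the weighted norm. The implicit function theorem gives existence and smoothness. The same weighted bounds, applied to the difference of two solutions, give uniqueness. ∎

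Let $\Phi$ be the derivative at the origin of the time-$\Pi$ map, and define the growth rate

$$\Gamma(\omega)=\Pi^{-1}\log(\text{spectral radius of }\Phi).$$

If $\Gamma(\omega)<0$, the probing motion is locally exponentially stable in $\mathcal X$. If $\Gamma(\omega)>0$, it is unstable in the sense of Lyapunov. The latter follows from [16, Theorem 5.1.5]: a fixed point of a map $X\mapsto\Phi X+O(\|X\|^2)$ on a Banach space is unstable when $\Phi$ has spectral radius greater than one.

## IV. Stability Analysis

### A. Resonant Clusters

Multiplication by $g$ acts on Fourier coefficients as the symmetric matrix $\mathcal T$ on $\ell^2(\mathbb Z)$ whose nonzero entries are

$$\mathcal T_{jj}=1,\qquad \mathcal T_{j,j\pm1}=r/2,\qquad \mathcal T_{j,j\pm2}=\varepsilon/2 .$$

Write $\mathcal T_E$ for its principal submatrix on $E\subset\mathbb Z$. Define the threshold

$$r_*=\left(\frac{8(2-\varepsilon^2)}{8-4\varepsilon-\varepsilon^2}\right)^{1/2}.\tag{10}$$

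It increases from $\sqrt2$ at $\varepsilon=0$ to $\sqrt{8/3}$ at $\varepsilon=1$.

We need the following part of [14, Proposition 5]. *No nonconstant integer arithmetic progression has squares at all positions of one of the sets*

$$\{0,1,2,3\},\qquad\{0,1,3,4\},\qquad\{0,2,3,5\},\qquad\{0,1,5,6\}.\tag{11}$$

The first case is Fermat's theorem.

**Lemma 2.** *Let $E$ be a set of positions at which a nonconstant integer arithmetic progression is a square. Then $\mathcal T_E$ is a direct sum of blocks. Up to translation and reversal, each block is a principal submatrix of $\mathcal T_{\{0,1,2,4\}}$ or $\mathcal T_{\{0,1,3,5\}}$. If $|r|<r_*$, both matrices are positive definite. If $|r|>r_*$, the least eigenvalue $\gamma_*$ of $\mathcal T_{\{0,1,2,4\}}$ is negative.*

*Proof.* Split $E$ at each gap of length at least three. Each piece gives a block, and is described by its word of gaps in the letters 1 and 2.

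The first three sets in (11) exclude the subwords 111, 222, 121 and 212. The remaining words of length three are 112, 122 and their reversals. The remaining words of length four are 1122, 2211, 2112 and 1221. The first three of these contain the positions $\{0,2,4,6\}$, and the last contains $\{0,1,5,6\}$, so none occurs. Every shorter word is contained in 112, 122 or a reversal. This proves the first claim.

Delete the index 1 from $\{0,1,2,4\}$, or the index 0 from $\{0,1,3,5\}$. What remains is the positive definite $3\times3$ tridiagonal matrix with diagonal 1 and off-diagonal $\varepsilon/2$. The two Schur complements are

$$1-r^2\,\frac{8-4\varepsilon-\varepsilon^2}{8(2-\varepsilon^2)}\qquad\text{and}\qquad1-r^2\,\frac{4-\varepsilon^2}{8(2-\varepsilon^2)} .$$

The first equals $1-r^2/r_*^2$. The second is no smaller, because $\varepsilon\le1$. ∎

**Lemma 3.** *Suppose either that $|r|<r_*$, or that $\omega$ is restricted by $\operatorname{dist}(\omega,\pi^2\mathbb Z)\ge\delta$ for a fixed $\delta>0$. There are $\gamma>0$ and $\tau\ge2\pi$, independent of $\omega\ge1$, such that for all $t_0$ and $z\in\ell^2$ the function $Y_0=\sum z_ne^{i\lambda_nt}$ satisfies*

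$$\int_{t_0}^{t_0+\tau}g(\nu t)\,|Y_0|^2\,dt\ge\gamma\tau\|z\|^2 .$$

*Proof.* The function $|Y_0|^2$ is $P$-periodic with mean $\|z\|^2$. Take $\tau=lP$ with $l$ an integer. If $\operatorname{dist}(\sigma,2\pi^2\mathbb Z)\ge\delta_1$, summing a geometric series over the $l$ periods gives

$$\Big|\frac1\tau\int_{t_0}^{t_0+\tau}e^{i\sigma t}|Y_0|^2dt\Big|\le\frac{\pi^2}{l\delta_1}\|z\|^2 .\tag{12}$$

Next let $m\ge1$ be an integer, and consider the mean of $g(2\pi^2mt+\phi)|Y_0|^2$ over a period. It splits according to the classes of $\lambda_n$ modulo $2\pi^2m$. Within a class, $(2n+1)^2=(2n_0+1)^2+8mj$. The contribution of the class is the quadratic form of $\mathcal T_E$ at the vector with entries $z_ne^{-ij\phi}$, where $E$ is as in Lemma 2. If $|r|<r_*$, the mean is therefore at least $\gamma_0\|z\|^2$, with $\gamma_0>0$ independent of $m$ and $\phi$.

For the weight $1+\varepsilon\cos(2\pi^2mt+\phi)$, Fermat's theorem leaves only tridiagonal blocks of size at most three. The corresponding lower bound is $(1-1/\sqrt2)\|z\|^2$. We may take $\gamma_0\le1-1/\sqrt2$, with equality under the second hypothesis.

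Choose $\delta_1\in(0,1)$ with $(|r|+2)\delta_1P\le\gamma_0/4$, and also $\delta_1\le2\delta$ under the second hypothesis. Then choose $l$ so that $lP\ge2\pi$ and $(|r|+1)\pi^2/(l\delta_1)\le\gamma_0/4$. There are three cases.

1. The frequency $\nu$ is at distance less than $\delta_1$ from $2\pi^2\mathbb Z$, which the second hypothesis excludes. On each period, $g(\nu t)$ is then within $\gamma_0/4$ of some $g(2\pi^2mt+\phi)$ with $m\ge1$.
2. The frequency $2\nu$ is that close to $2\pi^2\mathbb Z$, but $\nu$ is not. Bound the term $r\cos\nu t$ by (12), and approximate $1+\varepsilon\cos2\nu t$ on each period as in case 1.
3. Neither frequency is that close. Bound both oscillating terms by (12).

In each case the claim holds with $\gamma=\gamma_0/2$. ∎

### B. Stability Below the Threshold

**Theorem 1.** *Consider the beam (1) with the law (4), under Assumption 1. Fix $a$, $\chi$ and $H_0$.*

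*(a) If $|r|<r_*$, there is $c^*>0$ such that, for all $0<c\le c^*$, $0<K\le c^2$ and $\omega\ge1$, the probing motion is locally exponentially stable in $\mathcal X$.*

*(b) For arbitrary $r$ and $\delta>0$, the same holds for all $\omega\ge1$ with $\operatorname{dist}(\omega,\pi^2\mathbb Z)\ge\delta$, with $c^*$ depending on $\delta$.*

*In both cases, solutions starting near the probing motion satisfy*

$$\limsup_{t\to\infty}|\Theta-\Theta^*|=a,\qquad\limsup_{t\to\infty}|y-y^*|=|H|a^2/2 .$$

*Proof.* We show that the linear system (6), (8) decays exponentially. Take $\gamma$ and $\tau$ from Lemma 3, and note that $\tau\ge\Pi$. Constants $C$ are independent of $c$, $K$, $\omega$ and $t_0$. We have $k\le Cb^2$, and $b$ will be small.

On $[t_0,t_0+\tau]$, put $\theta_0=\tilde\theta(t_0)$ and subtract the static response to the input $-k\theta_0$:

$$w_n=z_n+ik\theta_0/\lambda_n,\qquad W=U+k\theta_0 .$$

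Then

$$\dot w_n=i\lambda_nw_n+W,\qquad W=-k\mathcal A(\vartheta-\theta_0)-bgY .\tag{13}$$

Define

$$p_1=|\theta_0|,\qquad p_2=\|w(t_0)\|,\qquad p_3=\sup_{[t_0-\Pi,t_0]}|\vartheta-\theta_0|,\qquad q=bkp_1+kp_3 .$$

The sum $p_1+p_2+p_3$ is equivalent to the norm of the state at $t_0$.

Let $Y_0=\sum w_n(t_0)e^{i\lambda_n(t-t_0)}$. With $L^2$ norms taken on $[t_0,t_0+\tau]$, Lemma 1 and (7) give

$$\Big\|\sum w_n-Y_0\Big\|_{L^2}\le C\|W\|_{L^2},\qquad\|Y-Y_0\|_{L^2}\le C(\|W\|_{L^2}+bp_2+kp_1),$$

$$\sup_{[t_0,t_0+\tau]}|\vartheta-\theta_0|\le C(kp_1+p_2+\|W\|_{L^2}).$$

Insert these bounds in (13). The operator $\mathcal A$ has a nonnegative weight of mean one. For small $b$, the terms in $\|W\|_{L^2}$ can be absorbed, so

$$\|W\|_{L^2}\le C(bp_2+q),\qquad\|W+bgY_0\|_{L^2}\le C(b^2p_2+q).$$

The energy identity and Lemma 3 now give

$$\|w(t_0+\tau)\|^2=p_2^2+2\operatorname{Re}\int W\,\overline{\textstyle\sum w_n}\,dt\le(1-2b\gamma\tau+Cb^2)p_2^2+Cqp_2+Cq^2 .$$

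Also $\tilde\theta(t_0+\tau)=(1-k\tau)\theta_0+\int\operatorname{Re}W\,dt$. Replacing $\theta_0$ by this new value changes $w$ by at most $Ck(kp_1+bp_2+q)$. Hence the corresponding quantities at time $t_0+\tau$ satisfy

$$\begin{aligned}p_1'&\le(1-k\tau)p_1+C(bp_2+q),\\p_2'&\le(1-b\gamma\tau/4)p_2+Cq,\\p_3'&\le C(kp_1+p_2+q).\end{aligned}$$

The right side is a nonnegative matrix applied to $(p_1,p_2,p_3)$. Test it on $(1,C_1k,C_2k)$, where $C_1>8C/(\gamma\tau)$ and $C_2=C(C_1+4)$. For small $b$ this vector has $q\le2bk$, and each of its three components strictly decreases. The matrix therefore has spectral radius less than one, and $\Gamma(\omega)<0$. The two limits follow from $\vartheta\to0$. ∎

**Remark 1.** Lemma 3 is trivial for $g\equiv1$. The proof thus shows that the *averaged* linearization, with $g$ and the weight of $\mathcal A$ replaced by 1, is exponentially stable for small $c$ and $0<K\le c^2$, whatever $a$ and $y^*$ are. It also shows that the condition on $r$ disappears if $\hat H$ is averaged over one period before it enters (4).

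**Remark 2.** A first-order low-pass filter on the whole of $U$ does not help. Start the filtered linearization from the $n$th unit vector of $\ell^2$, with the other states zero. On any fixed interval, $U$ is then bounded in $H^1$ uniformly in $n$. Hence $|z_n(t)|\to1$ as $n\to\infty$ for every $t$, which rules out exponential stability. This is the classical obstruction to stabilization by compact feedback [17].

### C. Floquet Solutions at High Frequency

From now on, $c,K>0$ are arbitrary and fixed. Complexify (6), (8) by treating $U^+=U$ and $U^-=\bar U$ as independent. For $\operatorname{Re}s>0$, seek solutions with

$$U^\pm(t)=\sum_jU_j^\pm e^{s_jt},\qquad s_j=s+ij\nu,\qquad(U_j^+,U_j^-)_j\in\ell^2(\mathbb Z;\mathbb C^2).$$

The transfer functions to $Y^\pm$ and to $\vartheta$ are

$$F^+(s)=\sum_n\frac{\rho_n}{s-i\lambda_n},\qquad F^-(s)=\overline{F^+(\bar s)},\qquad V^\pm(s)=\frac1{2s}-\sum_n\frac{(-1)^n}{\mu_n(s\mp i\lambda_n)} .$$

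Let these act diagonally, through their values at the points $s_j$. Then (8) becomes $(I+A(s))\mathbf U=0$, where

$$(A\mathbf U)^\pm=b\,\mathcal TF^\pm U^\pm+k\,\mathcal A(s)\,(V^+U^++V^-U^-),$$

$$(\mathcal A(s)\vartheta)_j=\frac{1-e^{-s_j\Pi}}{s_j\Pi}\Big(\vartheta_j-\frac{\vartheta_{j-1}+\vartheta_{j+1}}2\Big).$$

A nonzero kernel vector gives a solution in the complexification of $\mathcal X$, obtained by integrating (6) from $t=-\infty$. This solution is multiplied by $e^{s\Pi}$ over each period. Consequently,

$$\ker(I+A(s))\ne\{0\}\quad\Longrightarrow\quad\Gamma(\omega)\ge\operatorname{Re}s .\tag{14}$$

The operator $A(s)$ is holomorphic and has bandwidth two. By (9), it is bounded on $\operatorname{Re}s\ge\sigma>0$ uniformly in $\omega$, and the bound tends to zero as $\sigma\to\infty$. By (7), (9) and dominated convergence,

$$V^\pm(s)\to0,\qquad F^+(s)-\frac1{s-i\lambda_{n(s)}}\to0\qquad\text{as }|\operatorname{Im}s|\to\infty,\tag{15}$$

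uniformly on $\operatorname{Re}s\ge\sigma$.

We write $s=\zeta+i\beta$, with $\beta$ a real center frequency, and put $\beta_j=\beta+j\nu$. The next lemma shows that, in the absence of unstable solutions, the inverse of $I+A$ cannot be too large.

**Lemma 4.** *Let $\sigma>0$, and let $\mathcal K$ be a compact subset of $\{\operatorname{Re}\zeta>\sigma\}$. There is $C$ such that, for all large $\omega$ with $\Gamma(\omega)\le\sigma$ and all real $\beta$,*

$$\big\|(I+A(\zeta+i\beta))^{-1}\big\|\le\exp(C\nu^{1/8}),\qquad\zeta\in\mathcal K .$$

*Proof.* Choose a bounded open rectangle $\mathcal D\subset\{\operatorname{Re}\zeta>\sigma\}$ that contains $\mathcal K$ and a point $\zeta_0$ at which $\|A\|\le\frac12$ for all $\omega$ and $\beta$.

Fix $\eta>0$. By (15), there are $\Lambda_0$ and $\Lambda_1$ such that, whenever $|\beta_j|\ge\Lambda_1$ and $\zeta\in\mathcal D$,

$$|V^\pm(s_j)|\le\eta,\qquad|F^\pm(s_j)-f_j^\pm|\le\eta .$$

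Here $f_j^\pm=(s_j\mp i\lambda_n)^{-1}$ if $|\beta_j\mp\lambda_n|\le\Lambda_0$ for some, necessarily unique, $n$. In that case we call $j$ resonant with the corresponding sign. Otherwise $f_j^\pm=0$.

Let $Z$ consist of the indices with $|\beta_j|<\Lambda_1$, together with the resonant indices that lie within distance two of another resonant index of the same sign. For large $\nu$, there is at most one index of the first kind. A pair $j,j'$ of the second kind gives modes $n,n'$ with

$$\big|\pi^2(n'-n)(n+n'+1)\mp(j'-j)\nu\big|\le2\Lambda_0 .$$

The integer $(n'-n)(n+n'+1)$ is thus nonzero, is $O(\nu)$, and takes a bounded number of values. Moreover, $n$ and the sign determine $j$. The divisor bound gives $|Z|\le C\nu^{1/8}$.

Set $f_j^\pm=0$ on $Z$, and decompose

$$A=A_0+A_1+A\mathbf 1_Z,\qquad A_0=\operatorname{diag}(b\mathcal Tf^+,\,b\mathcal Tf^-),\qquad\|A_1\|\le C\eta .$$

For $f=f^\pm$, the points of the support are more than two apart, so

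$$(I+b\mathcal Tf)^{-1}=I-b\mathcal T\frac f{1+bf} .$$

Since $\operatorname{Re}f_j\ge0$ and $|f_j|\le1/\sigma$, this inverse is bounded independently of $\eta$. Fix $\eta$ so small that $B=I+A_0+A_1$ has a uniformly bounded inverse on $\mathcal D$.

Consider the holomorphic matrix $\mathcal M=I+\mathbf 1_ZB^{-1}A\mathbf 1_Z$, of size $d=2|Z|$ and norm at most some $C\ge1$. By (14), $I+A$ is injective on $\mathcal D$, so $\det\mathcal M$ has no zeros there. At $\zeta_0$, the inverse $\mathcal M^{-1}=I-\mathbf 1_Z(I+A)^{-1}A\mathbf 1_Z$ has norm at most 2, whence $|\det\mathcal M(\zeta_0)|\ge2^{-d}$.

Apply Harnack's inequality to the nonnegative harmonic function $d\log C-\log|\det\mathcal M|$. It gives $|\det\mathcal M|\ge e^{-C'd}$ on $\mathcal K$. Therefore

$$\|\mathcal M^{-1}\|\le\|\mathcal M\|^{d-1}/|\det\mathcal M|\le e^{C''d}.$$

The identity $(I+A)^{-1}=B^{-1}-B^{-1}A\mathbf 1_Z\mathcal M^{-1}\mathbf 1_ZB^{-1}$ completes the proof. ∎

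We can now show that an unstable cluster cannot be stabilized by the rest of the loop. Let $\ell^2_w$ have the norm $(\sum e^{2|j|}|X_j|^2)^{1/2}$. Given $E\subset\mathbb Z$ and real numbers $d_j$ for $j\in E$, put

$$L=\operatorname{diag}(id_j)-b\mathcal T_E,\qquad f_j(\zeta)=\begin{cases}(\zeta-id_j)^{-1},&j\in E,\\0,&j\notin E.\end{cases}$$

**Lemma 5.** *Let $\zeta_*$ be an eigenvalue of $L$ on $\ell^2(E)$ with $\operatorname{Re}\zeta_*>0$, and let the spectrum of $L$ on $\ell^2_w(E)$ have no finite accumulation point. Suppose that along a sequence $\omega\to\infty$, with suitable centers $\beta$,*

$$\max_{|j|\le\nu^{1/4}}\Big(|F^+(s_j)-f_j(\zeta)|+|F^-(s_j)|+|V^+(s_j)|+|V^-(s_j)|\Big)\to0\tag{16}$$

*locally uniformly in $\operatorname{Re}\zeta>0$. Then $\liminf\Gamma(\omega)\ge\operatorname{Re}\zeta_*$ along this sequence.*

*Proof.* Suppose instead that $\Gamma(\omega)\le\sigma$ along a subsequence, with $0<\sigma<\operatorname{Re}\zeta_*$. Choose a closed disk centered at $\zeta_*$ and contained in $\{\operatorname{Re}\zeta>\sigma\}$, whose boundary $\mathcal C$ avoids the spectrum of $L$ on $\ell^2_w(E)$. Put $A_\infty=\operatorname{diag}(b\mathcal Tf,0)$.

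The equation $X+b\mathcal TfX=e$ is solved by $X=e-b\mathcal T(\zeta-L)^{-1}(e|_E)$, where vectors on $E$ are extended by zero. Thus $I+A_\infty$ has a uniformly bounded inverse on $\ell^2_w$ for $\zeta\in\mathcal C$.

Let $\psi$ be an eigenvector of $L$ for $\zeta_*$, extended by zero and placed in the $+$ component. Since $\mathcal T$ is symmetric, $\psi^{\mathsf T}(I+A_\infty(\zeta_*))=0$. Fix a coordinate vector $e$ with $\psi^{\mathsf T}e\neq0$.

Let $\tilde A$ have the columns of $A$ for $|j|\le\nu^{1/4}$, and those of $A_\infty$ elsewhere. By (16) and bandedness, $\tilde A\to A_\infty$ in operator norm on $\ell^2_w$. Hence

$$\tilde X:=(I+\tilde A)^{-1}e\to(I+A_\infty)^{-1}e$$

in $\ell^2_w$, uniformly on $\mathcal C$. The weight gives $\|(A-\tilde A)\tilde X\|_{\ell^2}\le Ce^{-\nu^{1/4}}$.

By Lemma 4, $X=(I+A)^{-1}e$ is holomorphic on the disk, and on $\mathcal C$ it satisfies

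$$\|X-\tilde X\|_{\ell^2}\le C\exp(C\nu^{1/8}-\nu^{1/4})\to0 .$$

The holomorphic function $\psi^{\mathsf T}[(I+A_\infty)X-e]$ therefore tends to zero uniformly on $\mathcal C$, and hence at $\zeta_*$. Its value there is the nonzero constant $-\psi^{\mathsf T}e$, a contradiction. ∎

Consecutive modes will lead to the complex Mathieu-type operators

$$L_p=\operatorname{diag}\big(i\pi^2(j^2+pj)\big)-b\mathcal T,\qquad p\in[-1,1].$$

They have compact resolvent on both $\ell^2(\mathbb Z)$ and $\ell^2_w(\mathbb Z)$.

**Lemma 6.** *Fix $b$ and $\varepsilon$. As $|r|\to\infty$, the operator $L_p$ has an eigenvalue with real part $b|r|-(\frac\pi2+o(1))\sqrt{b|r|}$, uniformly in $p$.*

*Proof.* In the basis $e^{i(j+p/2)\phi}$, the operator is $-i\pi^2\partial_\phi^2-i\pi^2p^2/4-bg(\phi)$, with quasi-periodic boundary conditions. Put $\Lambda=b|r|$ and $\phi=\phi_0+\Lambda^{-1/4}\xi$, where $r\cos\phi_0=-|r|$. Then

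$$L_p=\Lambda-\frac{i\pi^2p^2}4-\sqrt\Lambda\,\mathcal B_\Lambda,\qquad\mathcal B_\Lambda=i\pi^2\partial_\xi^2+W_\Lambda\quad\text{on }|\xi|\le\pi\Lambda^{1/4},$$

$$W_\Lambda=\sqrt\Lambda\big(1-\cos(\Lambda^{-1/4}\xi)\big)+\frac{b(1+\varepsilon\cos2\phi)}{\sqrt\Lambda}.$$

We have $W_\Lambda\ge2\xi^2/\pi^2$, and $W_\Lambda\to\xi^2/2$ locally uniformly.

The limit $\mathcal B=i\pi^2\partial_\xi^2+\xi^2/2$ on $\mathbb R$ is a complex harmonic oscillator, which has discrete spectrum [18]. The Gaussian $\exp(-(1+i)\xi^2/(4\pi))$ is an eigenfunction with eigenvalue $m_*=\frac\pi2(1-i)$.

Take an arbitrarily small circle about $m_*$ that avoids the spectrum of $\mathcal B$. We claim that the resolvent of $\mathcal B_\Lambda$ is bounded on it, uniformly in $p$ and in large $\Lambda$. Otherwise there are $\Lambda\to\infty$, points $m_\Lambda\to m$ of the circle, and unit vectors $\varphi_\Lambda$ with $(\mathcal B_\Lambda-m_\Lambda)\varphi_\Lambda\to0$. Taking the inner product with $\varphi_\Lambda$, the imaginary and real parts bound $\|\varphi_\Lambda'\|$ and $\|\xi\varphi_\Lambda\|$. A subsequence, extended by zero, then converges in $L^2$ to an eigenfunction of $\mathcal B$ with eigenvalue $m$. This is impossible.

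If $\mathcal B_\Lambda$ had no eigenvalue inside the circle along a sequence $\Lambda\to\infty$, the maximum principle would bound its resolvent at $m_*$. But the Gaussian, smoothly cut off at $|\xi|=\Lambda^{1/4}$, has a residual that tends to zero. Hence $\mathcal B_\Lambda$ has an eigenvalue $m_*+o(1)$. ∎

### D. Instability at High Frequency

**Theorem 2.** *Consider the beam (1) with the law (4), under Assumption 1, with arbitrary gains $c,K>0$.*

*(a) If $|r|>r_*$, there is a sequence of frequencies $\omega=15\pi^2m^2\to\infty$, with $m$ odd, along which*

$$\liminf\Gamma(\omega)\ge b|\gamma_*|>0 .$$

*The probing motion is unstable in $\mathcal X$ at all but finitely many of them.*

*(b) Suppose $\chi>0$ and $y^*\neq0$. As $a\to0$, with the map and $c,K,\chi,H_0$ fixed,*

$$\liminf_{\omega\to\infty}\Gamma(\omega)\ge b|r|-\Big(\frac\pi2+o(1)\Big)\sqrt{b|r|}\;\longrightarrow\;\infty .$$

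*Hence, for every sufficiently small $a$, the probing motion is unstable in $\mathcal X$ at every sufficiently large $\omega$.*

*Proof.* (a) The progression $D_j=49+120j$ takes the values $7^2,13^2,17^2,23^2$ at $j=0,1,2,4$. Let $E$ be the set of $j$ for which $D_j$ is a square, and take $d_j=0$. By Lemma 2, $L=-b\mathcal T_E$ is block diagonal with finitely many types of blocks, and $\{0,1,2,4\}$ is one block. Its spectrum on $\ell^2_w(E)$ is finite, and it has the eigenvalue $\zeta_*=b|\gamma_*|$.

For odd $m$, take

$$\nu=30\pi^2m^2,\qquad\beta=\tfrac{\pi^2}4\,49m^2,\qquad\text{so that}\qquad\beta_j=\tfrac{\pi^2}4m^2D_j .$$

Then $|\beta_j|\to\infty$ uniformly in $j$. For $j\in E$, the number $\beta_j$ is exactly a natural frequency. For $j\notin E$, the number $|D_j|$ is not a square; when $D_j<0$, this holds because $|D_j|\equiv7\pmod8$. By (15), condition (16) follows if we can choose $m\to\infty$ so that $m^2|D_j|$ is far from every square for all $j\notin E$ with $|j|\le\nu^{1/4}$.

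Let $m\in[m_0,2m_0]$, with $m_0$ large. The relevant nonsquares $D=|D_j|$ number $O(m_0^{1/2})$. Call $m$ *bad for $D$* if $m^2D$ is within $m_0^{1/8}$ of a square. In that case $m\sqrt D$ is within $m_0^{-7/8}/\sqrt D$ of an integer. If two bad values differ by $q\ge1$, some integer $l$ satisfies $|q\sqrt D-l|\le2m_0^{-7/8}/\sqrt D$, and so

$$1\le|q^2D-l^2|\le6q\,m_0^{-7/8}.$$

Thus at most $6m_0^{1/8}+1$ values are bad for each $D$, and $O(m_0^{5/8})$ values are bad in total. Some odd $m\in[m_0,2m_0]$ is therefore bad for no $D$. Lemma 5 now gives (a).

(b) Fix $a$, and take any sequence $\omega\to\infty$. Choose $n$ so that $p_\omega=2n+1-\nu/\pi^2$ lies in $[-1,1]$, and pass to a subsequence on which $p_\omega\to p$. Take $\beta=\lambda_n$. By (2),

$$\lambda_{n+j}-\beta_j=\pi^2(j^2+p_\omega j).$$

For $|j|\le\nu^{1/4}$, this difference is $O(\nu^{1/2})$, whereas the neighboring natural frequencies are spaced by about $\nu$. So $\lambda_{n+j}$ is the natural frequency nearest to $\operatorname{Im}s_j$. Also $\beta_j\to+\infty$ uniformly in this range.

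By (15), condition (16) holds with $E=\mathbb Z$ and $d_j=\pi^2(j^2+pj)$, that is, with $L=L_p$. By (5), $|r|\to\infty$ as $a\to0$, while $b$ and $\varepsilon$ stay fixed. Lemmas 5 and 6 give the stated bound, uniformly in $p$. Since the initial sequence was arbitrary, (b) follows. ∎

The modes in part (b) have a simple meaning. A wave packet near mode $n$ travels at speed $2\mu_n$ and returns to the actuator after time $1/\mu_n$. For $n\approx\omega/\pi^2$, this is the period $\pi/\omega$ of the gain. The packet can therefore reach the actuator each time at a moment when the damping is negative. Raising $\omega$ only moves this resonance to higher modes.

## V. Illustrative Example

The following numbers are evaluated from the formulas above; no simulation is involved. Take the values $H=-1$, $y^*=2.4$, $a=0.2$ and $c=K=0.1$ used in [1], with $H_0=H$ and $\chi=1$. Then $b=0.1$, $\varepsilon=1$ and $r=478$, while $r_*\approx1.63$.

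The Rayleigh quotient of $\mathcal T_{\{0,1,2,4\}}$ at $(1,-\sqrt2,1,0)$ gives $\gamma_*\le\frac54-r/\sqrt2<-336$. By Theorem 2(a), the law (4) has growth rate above 33 at arbitrarily large dither frequencies.

For $\chi=1$, the condition $|r|<r_*$ is the inequality in the abstract. With $y^*=2.4$ it requires, approximately, $2.30<a<7.23$. With $y^*=0$ it fails for every amplitude. Keeping $a=0.2$ and $y^*=2.4$ instead requires a scheduling weight $\chi$ below about $0.003$.

The ripple can also be written as $r=8\varepsilon\bar y/(|H|a^2)$, where $\bar y=y^*+Ha^2/4$ is the mean output on the probing motion. Subtracting the constant $\bar y$ from the measurement gives $r=0$, which is on the stable side.

## VI. Conclusions

When the Hessian estimate schedules the backstepping damping of an EB beam as in (4), stability of the averaged loop does not imply stability at high dither frequency. Apart from the boundary case $|r|=r_*$, gains $c$ and $K$ that stabilize the loop at all large frequencies exist if and only if $|r|<r_*$. For fixed gains, nonzero scheduling and $y^*\ne0$, small amplitudes and large frequencies always give instability. The remedies are to leave the damping unscheduled, to average the estimate before using it, or to center the output.

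We have not settled the boundary case, or stability below the threshold for large gains. Other boundary conditions change the arithmetic of the spectrum, and their thresholds remain to be found.
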